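\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\Fsc}{F_{\mathrm{sc}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Operator limit of the eigenvector matrix]{Operator limit of the eigenvector matrix of a Wigner matrix with smooth entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $U_n$ be the matrix of all eigenvectors, taken with random signs, of a real symmetric Wigner matrix. We assume that the entries have a finite fourth moment and a density $\rho$ with $\int|\rho'/\rho|^4\rho<\infty$. We prove that the law of $U_n$ is invariant, up to $o(1)$ in operator norm, under every rotation that mixes only eigenvectors with asymptotically equal eigenvalues. We deduce that $U_n$ converges strongly to a Haar unitary, free from any strongly convergent family of deterministic matrices. We also show that any prescribed $o(n)$ eigenvectors are, up to $o(1)$ in operator norm, independent Gaussian vectors that are independent of the whole spectrum. If the off-diagonal entries are not Gaussian, rotation invariance fails on every block of consecutive eigenvectors of size proportional to $n$.
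\end{abstract}

\maketitle

\section{Introduction}
Wigner's semicircle law \cite{Wig} describes the eigenvalues of a large symmetric matrix with independent entries on the coarsest scale. The universality theorems of the last two decades describe them down to a single spacing; see \cite{EY}. A further aim is to find limits of the matrices themselves. Ram\'irez, Rider and Vir\'ag \cite{RRV} obtained the stochastic Airy operator from the tridiagonal forms of the Gaussian ensembles, and Kwak \cite{Kwa} has extended this to Wigner matrices. Tridiagonalization, however, is a random change of basis, and it forgets how the eigenvectors sit in the original coordinates.

For this reason Banerjee \cite{Ban} constructed a limit of the untransformed Wigner matrices $W_n$. It acts on an extension of $L^2[0,1]$ spanned by formal vectors $dB/\sqrt{dx}$, with $B$ a Brownian motion. This limit records fixed polynomials of $W_n$, so it cannot separate eigenvalues whose distance tends to zero. Banerjee proposed that finer resolutions should give a hierarchy of further operators.

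The eigenvectors at every resolution are contained in one matrix, the orthogonal matrix $U_n$ that diagonalizes $W_n$. We study this matrix as an operator. For the Gaussian orthogonal ensemble (GOE) it is Haar distributed, and there is a large literature on the extent to which this persists for other entries. Asymptotic normality of finitely many eigenvector coordinates was proved in \cite{KY,TV} under moment matching, and in \cite{BoY,MY} without it. Individual matrix elements of deterministic observables are controlled in \cite{CES}, delocalization on all large sets in \cite{RV}, and partial sum processes in \cite{BG,BPZ}. These results allow much more general entries than ours. They do not give the law of $U_n$ up to a small error in operator norm.

Two obstacles stand in the way of such a description. First, $U_n$ cannot be close to a Haar matrix, since together with the semicircle law it determines $W_n$ up to $o(1)$, and hence the law of the entries. Second, $U_n$ is very unstable: a perturbation of $W_n$ of vanishing norm can change its columns completely.

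We nevertheless determine the law of $U_n$ in operator norm when the entries are \emph{smooth}, meaning that they have a fourth moment and a density with $\int|\rho'/\rho|^4\rho<\infty$. Under this assumption we prove the following.
\begin{enumerate}[(i)]
\item The law of $U_n$ is asymptotically invariant under rotations inside spectral windows of $o(n)$ eigenvalues. All windows may be rotated at once, including those at the edges (Theorem \ref{thm:inv}). This is an operator norm form of the local rotational invariance that Foini and Kurchan \cite{FK} postulated for chaotic Hamiltonians.
\item Up to an arbitrarily small error, $U_n$ has the law of a fixed noncommutative polynomial in $W_n$, an independent Haar matrix, its transpose and a deterministic diagonal matrix (Theorem \ref{thm:rep}).
\item $U_n$ converges strongly to a free Haar unitary (Theorem \ref{thm:strong}). The limit diagonalizes an extension of Banerjee's operator.
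\item Any prescribed $o(n)$ eigenvectors are close in operator norm to independent Gaussian vectors, independent of the spectrum (Theorem \ref{thm:gauss}). This is a strong form of Berry's random wave picture \cite{Ber}, and it gives the eigenvectors at every level of the proposed hierarchy.
\item Every superposition of $o(n)$ eigenvectors has asymptotically Gaussian entries, even if the eigenvectors and coefficients are chosen after seeing the matrix (Theorem \ref{thm:super}). For random regular graphs and superpositions within one narrow window, a statement of this kind is due to Backhausz and Szegedy \cite{BS}.
\end{enumerate}
The scale $o(n)$ in (i) and (iv) is optimal for non-Gaussian entries (Proposition \ref{prop:sharp}). Our proofs need the smoothness assumption, and we make no claim for Bernoulli or uniform entries.

The main step is short. We freeze the eigenvalues and run a Brownian motion on the rotations of each window. Integration by parts shows that this moves the law of $U_n$ at a speed governed by one matrix, the score of the entries, compressed to the window. The linear part of the score is $W_n$ itself and contributes nothing. The rest is asymptotically free from $W_n$, so its compression is small in norm. Diffusion of eigenvectors is also the basis of \cite{BoY}, where it is induced by Dyson Brownian motion. Freezing the eigenvalues lets us avoid local laws and level repulsion. Later steps borrow quasi-adiabatic continuation from \cite{HW} and the use of Stein kernels with Gaussian smoothing from \cite{LNP,Bon}.

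\section{Notations and organization}
We use the following conventions and often omit the index $n$.
\begin{enumerate}
\item $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\HS}$ is the unnormalized Hilbert--Schmidt norm, $\tr=n^{-1}\Tr$, and $\circ$ is the entrywise product. The columns of $M$ indexed by $K$ form the matrix $M_K$.
\item $\musc$ is the semicircle law on $[-2,2]$. Its moments are $\beta_l$, its distribution function is $\Fsc$, and $\gamma=\Fsc^{-1}$. We put $\Gamma_n=\diag(\gamma(k/n))_{k\le n}$.
\item $H_n$ is a Haar element of $O(n)$, and $G_n$ is a GOE matrix with off-diagonal variance $1/n$. A \emph{Gaussian $n\times k$ matrix} has independent $N(0,1/n)$ entries.
\item $o_P(1)$ denotes a quantity tending to zero in probability. Constants $C,c$ do not depend on $n$.
\end{enumerate}
Section \ref{sec:wig} introduces the ensemble and the integration by parts formula. Section \ref{sec:lim} defines the notions of convergence and the limiting operators. The results are stated in Section \ref{sec:res} and proved in Section \ref{sec:proofs}.

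\section{Wigner matrices}\label{sec:wig}
\begin{definition}\label{def:wig}
A \emph{Wigner matrix} is a real symmetric matrix $W_n=(x_{ij}/\sqrt n)$ with $(x_{ij})_{i\le j}$ independent. The off-diagonal variables have one law and the diagonal variables another. Both laws are independent of $n$, centered, and have a finite fourth moment, and $\E x_{12}^2=1$.

The matrix is \emph{smooth} if the two laws have locally absolutely continuous densities $\rho,\rho_0$ whose scores $\xi=-\rho'/\rho$ and $\xi_0=-\rho_0'/\rho_0$ satisfy
\[
\E\,\xi(x_{12})^4+\E\,\xi_0(x_{11})^4<\infty .
\]
\end{definition}

Examples, after normalization, are the Laplace and logistic laws, Student laws with more than four degrees of freedom, and the convolution of any law having a fourth moment with any nondegenerate Gaussian.

A smooth Wigner matrix almost surely has simple eigenvalues $\lambda_1<\dots<\lambda_n$. We write
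\[
W_n=U_n\Lambda_nU_n^T,\qquad \Lambda_n=\diag(\lambda_1,\dots,\lambda_n),
\]
where the signs of the columns $u_1,\dots,u_n$ of $U_n$ are chosen independently and uniformly. Define the \emph{score matrix} $S$ and its nonlinear part $R$ by
\[
S_{ij}=\frac{\xi(x_{ij})}{\sqrt n}\quad(i\ne j),\qquad S_{ii}=\frac{2\xi_0(x_{ii})}{\sqrt n},\qquad R=S-W .
\]
Since $\E\xi(x_{12})=0$ and $\E x_{12}\xi(x_{12})=1$, the off-diagonal entries of $R$ are centered and uncorrelated with those of $W$.

For an antisymmetric matrix $D$ and a function $f$ on $O(n)$, put $\nabla_Df(U)=\frac{d}{dt}f(Ue^{tD})|_{t=0}$.

\begin{lemma}\label{lem:ibp}
Let $W$ be smooth. Let $f(\Lambda,U)$ be measurable and $C^1$ in $U$, with $f$ and its first derivatives in $U$ bounded. Then for every antisymmetric $D$,
\[
\E\,\nabla_Df=\frac n2\,\E\Big[f\,\Tr\big(D\,[\Lambda,U^TRU]\big)\Big].
\]
\end{lemma}

\begin{proof}
The density $p$ of $W$ belongs to the Sobolev space $W^{1,1}$. Its derivative in a symmetric direction $M$ is $-\frac n2\Tr(SM)\,p$. By Weyl's integration formula, $(\Lambda,U)$ has the law
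\begin{equation}\label{eq:weyl}
c_n\,p(U\Lambda U^T)\prod_{k<l}(\lambda_l-\lambda_k)\,d\lambda\,dU,
\end{equation}
where $dU$ is Haar measure on $O(n)$. We have $\nabla_DW=U[D,\Lambda]U^T$. Invariance of $dU$ therefore gives
\[
\E\nabla_Df=\tfrac n2\E\big[f\Tr(U^TSU[D,\Lambda])\big]=\tfrac n2\E\big[f\Tr(D[\Lambda,U^TSU])\big].
\]
To justify this, first restrict $f$ to bounded $\Lambda$ and approximate $p$ in $W^{1,1}$ by smooth functions. Then remove the restriction using $\E\|W\|\|S\|<\infty$. Finally, $S$ may be replaced by $R$ because $U^TWU=\Lambda$.
\end{proof}

\section{The limiting objects}\label{sec:lim}
\subsection{Notions of convergence}
\begin{definition}
For random matrices $X,Y$ of the same shape, $d(X,Y)$ is the infimum of $\E\|X-Y\|$ over all couplings. If $X$ and $Y$ are each defined jointly with $\Lambda$, then $d_\Lambda(X,Y)$ is the infimum over couplings of $(\Lambda,X)$ and $(\Lambda,Y)$ in which the two copies of $\Lambda$ are equal.
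\end{definition}

Thus $d\le d_\Lambda$. Kantorovich duality, applied conditionally on $\Lambda$, gives
\begin{equation}\label{eq:dual}
d_\Lambda(X,Y)=\sup_\Phi\big|\E\Phi(\Lambda,X)-\E\Phi(\Lambda,Y)\big|.
\end{equation}
Here $\Phi$ is measurable, and $\Phi(\lambda,\cdot)$ vanishes at $0$ and is $1$-Lipschitz for the operator norm.

\begin{definition}
A tuple $\bA_n$ of $n\times n$ matrices \emph{converges strongly} to a tuple $\mathbf a$ in a $C^*$-algebra with a faithful trace $\tau$ if
\[
\tr p(\bA_n)\to\tau(p(\mathbf a))\qquad\text{and}\qquad\|p(\bA_n)\|\to\|p(\mathbf a)\|
\]
for every noncommutative $*$-polynomial $p$. For random matrices the limits are in probability.
\end{definition}

\subsection{The Hilbert space and the limiting operators}
\begin{definition}\label{def:lim}
Let $(\mathcal A,\tau)$ be the reduced free product of $C[0,1]$ and $C(\mathbb T)$, each with its uniform measure. Let it act by left multiplication on $\mathcal K=L^2(\mathcal A,\tau)$, which contains $L^2[0,1]$. Let $\mathcal U$ be the coordinate function of the circle $\mathbb T$, and put $\mathcal W=\mathcal U\gamma\,\mathcal U^*$.
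\end{definition}

The operator $\mathcal W$ is semicircular and free from $C[0,1]$. Hence $\langle f,\mathcal W^lg\rangle=\beta_l\langle f,g\rangle$ for $f,g\in L^2[0,1]$. The restriction of $\mathcal W$ to the closed invariant subspace generated by $L^2[0,1]$ is therefore unitarily equivalent to the operator of \cite{Ban}.

\section{Convergence of the eigenvector matrix}\label{sec:res}
In every statement of this section, $W_n$ is a smooth Wigner matrix in the sense of Definition \ref{def:wig}.

\begin{theorem}\label{thm:inv}
For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$,
\[
d_\Lambda(U_nT,U_n)\le\varepsilon\qquad\text{for every deterministic }T\in O(n)\text{ with }\|T\Gamma_n-\Gamma_nT\|\le\delta .
\]
\end{theorem}

In particular, $d_\Lambda(U_nT_n,U_n)\to0$ if $T_n$ is block diagonal with consecutive blocks of maximal size $o(n)$. By conditioning, $T_n$ may also be random and independent of $(W_n,U_n)$.

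\begin{theorem}\label{thm:rep}
Let $H_n$ be independent of $W_n$. For every $\varepsilon>0$ there is a noncommutative polynomial $q$ with the following property. For all large $n$, one can couple $(W_n,H_n)$ with a copy $(W_n',U_n')$ of $(W_n,U_n)$ so that $W_n'$ and $W_n$ have the same eigenvalues and
\[
\mathbb P\big(\|U_n'-q(W_n,H_n\Gamma_nH_n^T)\,H_n\|>\varepsilon\big)\le\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:strong}
If a deterministic tuple $\bA_n$ converges strongly to $\mathbf a$, then $(U_n,\bA_n)$ converges strongly to $(u,\mathbf a)$, where $u$ is a Haar unitary free from $\mathbf a$. In particular,
\[
\big(W_n,\,U_n,\,\diag(k/n)_{k\le n}\big)\longrightarrow(\mathcal W,\,\mathcal U,\,x)\quad\text{strongly},
\]
where $x\in C[0,1]$ is the identity function.
\end{theorem}

For instance, the eigenvalues of $U_n$ equidistribute on the circle. If $a,b>0$ and $a+b<1$, then any prescribed $\lfloor an\rfloor\times\lfloor bn\rfloor$ submatrix of $U_n$ has norm tending to $\sqrt{a(1-b)}+\sqrt{b(1-a)}$. This is the norm of a product of two free projections. To apply the theorem here, use the exchangeability of the rows to make the row and column sets disjoint.

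\begin{theorem}\label{thm:gauss}
Let $K_n\subset\{1,\dots,n\}$ be deterministic with $|K_n|=o(n)$. Let $Z_n$ be a Gaussian $n\times|K_n|$ matrix independent of $\Lambda_n$. Then $d_\Lambda\big((U_n)_{K_n},Z_n\big)\to0$.
\end{theorem}

\begin{remark}
The columns $z_k$ of $Z_n$ are the vectors of increments of independent Brownian motions on the grid $\{i/n\}$. Up to the normalization of the inner product, they are the discrete versions of $dB_k/\sqrt{dx}$ in \cite{Ban}. In the coupling of Theorem \ref{thm:gauss},
\[
\sup_{\|f\|_\infty\le1}\Big\|\sum_{k\in K_n}f(\lambda_k)\,u_ku_k^T-\sum_{k\in K_n}f(\lambda_k)\,z_kz_k^T\Big\|=o_P(1).
\]
So at every resolution finer than the macroscopic one, in the bulk or at the edge, $W_n$ acts as a diagonal operator on independent vectors $dB_k/\sqrt{dx}$. The levels of the hierarchy differ only in their eigenvalues.
\end{remark}

Let $\mathsf W_2$ denote the quadratic Wasserstein distance between laws on $\mathbb R$.

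\begin{theorem}\label{thm:super}
Let $k=o(n)$, and let $\mathcal S_k$ be the set of unit vectors in $\mathbb R^n$ with at most $k$ nonzero coordinates. Then
\[
\sup_{a\in\mathcal S_k}\mathsf W_2\Big(\frac1n\sum_{i=1}^n\delta_{\sqrt n\,(U_na)_i},\,N(0,1)\Big)=o_P(1).
\]
\end{theorem}

This contains an uncertainty principle: all submatrices of $U_n$ with $o(n)$ rows and $o(n)$ columns have norm $o_P(1)$ simultaneously.

\begin{proposition}\label{prop:sharp}
Suppose $x_{12}$ is not Gaussian. Let $0\le a<b\le1$ and $K=\{k:an<k\le bn\}$. There are permutation matrices $T_n$ with $\liminf_n d(U_KT_n,U_K)>0$. In particular, $U_K$ stays at a positive distance $d$ from a uniformly random orthonormal frame.
\end{proposition}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
We collect some standard facts, none of which uses smoothness. The diagonal part of a Wigner matrix tends to zero in norm in $L^4$. By \cite{Lat}, the off-diagonal part has expected norm at most $C(\E x_{12}^4)^{1/4}$, whatever the variance. With the Hoffmann-J{\o}rgensen inequality, this gives $\sup_n\E\|W\|^4<\infty$. The semicircle law and the theorem of Bai and Yin \cite{BY} then give
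\begin{equation}\label{eq:rigid}
\E\|\Lambda-\Gamma\|^2\to0 .
\end{equation}
If all moments of the entries are finite, counting closed walks as in \cite{Ban} gives
\begin{equation}\label{eq:diag}
\E\big|(W^l)_{11}-\beta_l\big|^2\to0,
\end{equation}
uniformly under uniform moment bounds. For a Gaussian $n\times k$ matrix $Z$ and a deterministic $M$, the Chevet--Gordon inequality reads
\begin{equation}\label{eq:chevet}
\E\|MZ\|\le n^{-1/2}\big(\|M\|_{\HS}+\sqrt k\,\|M\|\big).
\end{equation}
If $k=o(n)$, the singular values of $Z$ tend to $1$ uniformly, in $L^1$. See \cite{DS} for these two facts.

The next lemma is a consequence of known universality results. Its two matrices need only be uncorrelated.

\begin{lemma}\label{lem:univ}
Let $W^{(1)},W^{(2)}$ be Wigner matrices such that the pairs $(x^{(1)}_{ij},x^{(2)}_{ij})$, $i<j$, are i.i.d.\ with identity covariance. Let $G^{(1)},G^{(2)}$ be independent GOE matrices. Let $\bA_n$ be a uniformly bounded tuple independent of all of these. For every $*$-polynomial $p$,
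\begin{align*}
\|p(W^{(1)},W^{(2)},\bA_n)\|-\|p(G^{(1)},G^{(2)},\bA_n)\|&=o_P(1),\\
\tr p(W^{(1)},0,\bA_n)-\tr p(G^{(1)},0,\bA_n)&=o_P(1).
\end{align*}
In particular, $\|p(W^{(1)},W^{(2)})\|\to\|p(s,s')\|$ in probability, where $s,s'$ are free standard semicircular elements.
\end{lemma}

\begin{proof}
Truncating the entries and restoring their mean and covariance changes the matrices arbitrarily little in expected norm. So we may assume bounded entries and zero diagonals. Condition on $\bA_n$, whose members may be taken Hermitian.

We use \cite[Theorem 2.6]{BvH}. Let $X=X_0+\sum_eX_e$ be Hermitian of size $N$, with $X_0$ deterministic and the $X_e$ independent, centered and of norm at most $r$. Put $\sigma^2=\|\E(X-X_0)^2\|$ and $\sigma_*^2=\sup_{|u|=|v|=1}\E|\langle u,(X-X_0)v\rangle|^2$. With probability at least $1-Ne^{-t}$, the spectrum of $X$ is within Hausdorff distance
\[
C\big(\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big)
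\]
of the spectrum of the Gaussian matrix with the same mean and covariance.

Take for $X$ a polynomial of degree one in $(W^{(1)},W^{(2)},\bA_n)$ with fixed Hermitian matrix coefficients. Then $\sigma=O(1)$ and $r,\sigma_*=O(n^{-1/2})$. With $t=\log^2n$, the distance tends to zero almost surely, simultaneously for all coefficients by separability. By the linearization theorem \cite[Theorem 2.2]{HT}, the spectra of these degree one polynomials determine the norms of all polynomials. Applying it in each norm ultraproduct of the matrix algebras proves the first claim.

The second claim is the asymptotic freeness of Wigner and deterministic matrices \cite[Theorem 5.4.5]{AGZ}, applied along subsequences on which $\bA_n$ converges in distribution. The last claim follows from the strong convergence of independent GOE matrices \cite{Sch}.
\end{proof}

\begin{lemma}\label{lem:free}
Let $s,s'$ be free standard semicircular elements, let $\phi$ be real and continuous, and let $L\ge1$. Then
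\[
\|\phi(s)s'\phi(s)\|\le2\|\phi\|_\infty\|\phi\|_{L^2(\musc)},\qquad
\Big\|\frac1{2L}\int_{-L}^Le^{its}s'e^{-its}\,dt\Big\|\le CL^{-1/2}.
\]
\end{lemma}

\begin{proof}
On the full Fock space, $s'=\ell+\ell^*$ with $\ell^*f(s)\ell=\int f\,d\musc$ for continuous $f$. Each of the two operators has the form $M+M^*$, where $M$ is obtained by replacing $s'$ with $\ell$. In the first case $M^*M=\phi(s)^2\int\phi^2d\musc$. In the second case,
\[
\|M^*M\|\le\frac1{4L^2}\int_{-L}^L\int_{-L}^L|\widehat{\musc}(t-t')|\,dt\,dt'\le\frac CL,
\]
because $\widehat{\musc}(t)=O(|t|^{-3/2})$ is integrable.
\end{proof}

Write $\nabla_{kl}=\nabla_D$ for $D=e_ke_l^T-e_le_k^T$. By \emph{Brownian motion on $SO(m)$} we mean the process $O_t$ started at the identity with generator $m^{-1}\sum_{k<l}\nabla_{kl}^2$.

\begin{lemma}\label{lem:angles}
Let $O$ be Haar distributed on $SO(m)$, and let $m\to\infty$.
\begin{enumerate}[(a)]
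\item Suppose the law of $O'\in SO(m)$ is invariant under conjugation by $O(m)$, and its eigenvalues equidistribute on the circle in probability. Then $d(O,O')\to0$.
\item For each fixed $t$ there is a coupling with $\|O_t-O\|\le Ce^{-t/6}+o_P(1)$, where $C$ is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_1\le\dots\le\theta_m$ in $[0,\pi]$ be the absolute values of the arguments of the eigenvalues of $O$, and define $\theta_j'$ from $O'$ in the same way. Each list consists of equal pairs, preceded by one zero if $m$ is odd. Conjugating the two real normal forms by the same independent Haar matrix turns any coupling of the lists into a coupling with $\|O-O'\|\le\max_j|\theta_j-\theta_j'|$. The eigenvalues of $O$ equidistribute, so $\max_j|\theta_j-\pi j/m|=o_P(1)$. This proves (a).

For (b), take $O'=O_t$, whose law is conjugation invariant. In the metric $\frac12\Tr D^TD$, the group $SO(m)$ has Ricci curvature $(m-2)/2$ and diameter at most $\pi\sqrt{m/2}$. A lower bound $\kappa$ on the Ricci curvature makes the heat flow contract the $L^\infty$ transport distance at rate $\kappa$ \cite{vRS}. Our generator is $m^{-1}$ times the Laplacian, so for $m\ge4$ there is a coupling with $\|O_t-O\|_{\HS}^2\le\pi^2me^{-t/2}$ almost surely. The Hoffman--Wielandt inequality then gives
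\[
\frac1m\sum_j(\theta_j-\theta'_j)^2\le Ce^{-t/2}.
\]
Suppose $\theta_j'=\theta_j+\delta$ with $\delta>0$; the other sign is symmetric. Since $\theta_j\le\pi-\delta$, there are at least $m(\delta/2\pi-o_P(1))$ indices $i\ge j$ with $\theta_i\le\theta_j+\delta/2$. Each has $\theta_i'-\theta_i\ge\delta/2$. Hence $\delta^3\le Ce^{-t/2}+o_P(1)$.
\end{proof}

\subsection{Rotation invariance}
An \emph{$\eta$-partition} is a fixed sequence $0=t_0<t_1<\dots<t_J=1$ with $\eta/2\le t_b-t_{b-1}\le\eta$. Its windows are $I_b=\{k:t_{b-1}n<k\le t_bn\}$. We put
\[
m_b=|I_b|,\qquad P_b=\sum_{k\in I_b}u_ku_k^T .
\]
The \emph{group of the partition} consists of the orthogonal matrices that are block diagonal along its windows.

\begin{proposition}\label{prop:window}
Let $W$ be smooth and let $\eta\le1/2$. Let $O$ be a Haar element of the group of an $\eta$-partition, independent of $(W,U)$. Then
\[
\limsup_{n\to\infty}d_\Lambda(U,UO)\le C\eta^{1/6}\log(1/\eta),
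\]
where $C$ depends only on $\E\,\xi(x_{12})^2$.
\end{proposition}

\begin{proof}
Let $O_t$ be block diagonal, with independent Brownian motions on $SO(m_b)$ as its blocks. Its generator is
\[
\mathcal L=\sum_b\frac1{m_b}\sum_{k<l,\ k,l\in I_b}\nabla_{kl}^2 .
\]
Take $\Phi$ as in \eqref{eq:dual}. By convolution on $O(n)$ we may assume that it is smooth in $U$ with bounded derivatives. The function $f_t(\Lambda,U)=\E_{O_t}\Phi(\Lambda,UO_t)$ is again $1$-Lipschitz in $U$, and $\partial_tf_t=\mathcal Lf_t$.

The matrix $M=[\Lambda,U^TRU]$ is antisymmetric. Lemma \ref{lem:ibp} applied to $\nabla_{kl}f_t$ gives $\E\nabla_{kl}^2f_t=-n\E[M_{kl}\nabla_{kl}f_t]$. Summing over $k,l$, we obtain
\[
\frac d{dt}\E f_t=-\E\,\nabla_Df_t,\qquad D=\bigoplus_b\frac n{m_b}\,M_{I_b\times I_b}.
\]
The Lipschitz property gives $|\nabla_Df_t|\le\|D\|$. Therefore
\begin{equation}\label{eq:speed}
d_\Lambda(U,UO_t)\le t\,\E\|D\|,\qquad \|D\|\le\max_b\frac n{m_b}\,w_b\,\|P_bRP_b\|,
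\end{equation}
where $w_b=\max_{k,l\in I_b}|\lambda_k-\lambda_l|$.

The function $\gamma$ is H\"older continuous of order $2/3$, so \eqref{eq:rigid} gives $w_b\le C\eta^{2/3}+o_P(1)$. Choose a continuous $\phi_b:\mathbb R\to[0,1]$ that equals $1$ near $[\gamma(t_{b-1}),\gamma(t_b)]$ and has $\int\phi_b^2\,d\musc\le2\eta$. With probability tending to one, $P_b=P_b\phi_b(W)$.

Let $r^2=\E(\xi(x_{12})-x_{12})^2$. If $r=0$, then $\|R\|=o_P(1)$. Otherwise Lemma \ref{lem:univ} applies to the pair $(W,R/r)$. In both cases, polynomial approximation of $\phi_b$ and Lemma \ref{lem:free} give
\[
\|P_bRP_b\|\le\|\phi_b(W)R\,\phi_b(W)\|+o_P(1)\le2r\sqrt{2\eta}+o_P(1).
\]
It follows that $\|D\|\le C\eta^{-1+2/3+1/2}+o_P(1)$. Also $\|D\|\le C\eta^{-1}\|W\|\|R\|$ is bounded in $L^2$. Hence $\limsup_n\E\|D\|\le C\eta^{1/6}$.

The law of $(\Lambda,U)$ is invariant under changes of sign of the columns. So the blocks of $O$ may be taken Haar on $SO(m_b)$ without changing the law of $(\Lambda,UO)$. Apply Lemma \ref{lem:angles}(b) to each of the finitely many blocks. Together with \eqref{eq:speed}, this gives
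\[
\limsup_nd_\Lambda(U,UO)\le C\big(t\eta^{1/6}+e^{-t/6}\big).
\]
Now take $t=\log(1/\eta)$.
\end{proof}

To pass to a general $T$, we factor it into two block diagonal matrices. Such factorizations are familiar for banded unitaries \cite{GNVW}.

\begin{proof}[Proof of Theorem \ref{thm:inv}]
Fix an integer $J\ge2$ and let $\eta=1/J$. We use two $\eta$-partitions. The first has interior points $(j-\frac12)\eta$, and the second has interior points $j\eta$. We claim that for small $\delta$ and large $n$,
\begin{equation}\label{eq:factor}
\|T-T_1T_2\|=O(\delta)
\end{equation}
for some $T_i$ in the group of the $i$th partition. Implicit constants here depend only on $J$.

For $1\le j<J$, let $Q_j$ be the coordinate projection onto the indices at most $j\eta n$. Define $Q_j^\pm$ in the same way with $(j\pm\frac12)\eta n$. If $P,P'$ are spectral projections of $\Gamma$ on opposite sides of an interval of length $g$, the Sylvester equation for $PTP'$ gives $\|PTP'\|\le\delta/g$. Hence $F_j=TQ_jT^T$ satisfies
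\[
\|(1-F_j)Q_j^-\|+\|F_j(1-Q_j^+)\|=O(\delta).
\]
With $E_j=Q_j^+-Q_j^-$, this means $F_j=Q_j^-+E_jF_jE_j+O(\delta)$. So $E_jF_jE_j$ is within $O(\delta)$ of a projection $F_j'\le E_j$. Projections at distance less than one have equal rank, so $F_j'$ has the rank of $Q_j-Q_j^-$.

Choose the block of $T_1$ on the range of $E_j$ so that it conjugates $Q_j-Q_j^-$ to $F_j'$. Take the identity on the two end windows. Then $T_1Q_jT_1^T=TQ_jT^T+O(\delta)$ for every $j$. Thus $T_1^TT$ is within $O(\delta)$ of its block diagonal part for the second partition. The orthogonal polar factor $T_2$ of that part satisfies \eqref{eq:factor}.

If $O$ is Haar in the group containing $T_i$, then $OT_i$ has the law of $O$. Hence $d_\Lambda(UT_i,U)\le2d_\Lambda(U,UO)$. By Proposition \ref{prop:window},
\[
d_\Lambda(UT,U)\le d_\Lambda(UT_1,U)+d_\Lambda(UT_2,U)+O(\delta)\le C\eta^{1/6}\log(1/\eta)+O(\delta)+o(1),
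\]
uniformly in $T$. Choose first $J$ large and then $\delta$ small.
\end{proof}

\subsection{The representation and the operator limit}
\begin{proof}[Proof of Theorem \ref{thm:rep}]
We construct an approximate eigenbasis that depends continuously on $W$. Following \cite{HW}, we transport the known eigenbasis of $X=H\Gamma H^T$ along a path from $X$ to $W$. Fix $L\ge1$. For $0\le\theta\le\pi/2$ put
\[
W_\theta=X\cos\theta+W\sin\theta,\qquad Y_\theta(t)=e^{itW_\theta}\,\dot W_\theta\,e^{-itW_\theta},
\]
where the dot is the derivative in $\theta$. Define
\[
\mathcal E_\theta=\frac1{2L}\int_{-L}^LY_\theta(t)\,dt,\qquad
D_\theta=i\int_{-L}^L\operatorname{sgn}(t)\frac{L-|t|}{2L}\,Y_\theta(t)\,dt .
\]
Since $Y_\theta(t)$ is Hermitian with complex conjugate $Y_\theta(-t)$, the matrix $D_\theta$ is real and antisymmetric. Using $\partial_tY_\theta=i[W_\theta,Y_\theta]$ and integrating by parts, we find
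\[
[D_\theta,W_\theta]=\dot W_\theta-\mathcal E_\theta .
\]
Let $v_\theta$ solve $\dot v_\theta=D_\theta v_\theta$ with $v_0=I$, and set $V(W,H)=v_{\pi/2}H\in O(n)$. The derivative of $v_\theta^TW_\theta v_\theta$ is $v_\theta^T\mathcal E_\theta v_\theta$, so
\[
\|V(W,H)^TWV(W,H)-\Gamma\|\le\int_0^{\pi/2}\|\mathcal E_\theta\|\,d\theta .
\]

By their series expansions, $\mathcal E_\theta$ and $v_{\pi/2}$ are limits of noncommutative polynomials in $(W,X)$, uniformly in $n$ and in $\|W\|,\|X\|\le3$. By \eqref{eq:rigid}, $X$ is within $o_P(1)$ of a GOE matrix independent of $W$. A rotation of a free semicircular pair is again such a pair. Lemmas \ref{lem:univ} and \ref{lem:free} therefore give
\begin{equation}\label{eq:approx}
\|V(W,H)^TWV(W,H)-\Gamma\|\le CL^{-1/2}+o_P(1).
\end{equation}

The construction is equivariant:
\begin{equation}\label{eq:equiv}
V(OWO^T,OH)=O\,V(W,H)\qquad\text{for all }O\in O(n).
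\end{equation}
Thus $V(W,H)=U\,V(\Lambda,H')$, where $H'=U^TH$ is Haar and independent of $(W,U)$. By \eqref{eq:rigid} and the polynomial approximation, $V(\Lambda,H')$ is within $o_P(1)$ of $T=V(\Gamma,H')$. This matrix $T$ is independent of $(W,U)$, and \eqref{eq:approx} gives $\|[T,\Gamma]\|\le CL^{-1/2}+o_P(1)$. Applying Theorem \ref{thm:inv} conditionally on $T$, we obtain
\begin{equation}\label{eq:UV}
\lim_{L\to\infty}\limsup_{n\to\infty}d_\Lambda\big(U,V(W,H)\big)=0 .
\end{equation}
It remains to fix $L$ large and replace $v_{\pi/2}$ by an approximating polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
By \eqref{eq:UV}, it is enough to prove the first assertion for $V(W,H)$, with $L$ fixed, in place of $U$. Apply Lemma \ref{lem:univ} to the tuple $(H,\Gamma,\bA_n)$ and use the polynomial approximation of $v_{\pi/2}$. This allows us to replace $W$ by a GOE matrix $G$. By \eqref{eq:equiv}, the law of $V(G,H)$ is left invariant, so $V(G,H)$ is a Haar matrix.

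It remains to check that $(H,\bA_n)$ converges strongly to $(u,\mathbf a)$. Convergence of the traces is proved in \cite{CS}. For the norms we follow the method of \cite{CM}. By \cite{FSW}, a GOE matrix and a strongly convergent deterministic tuple converge strongly jointly.

Let $k$ be odd with $k/n\to1/2$. Apply this result in dimension $2n+k$, with the deterministic matrices $(e_{ij}\otimes I)\oplus0$ and $(e_{ij}\otimes\bA_n)\oplus0$ for $i,j\le2$. Taking corners, we get independent Gaussian matrices $Z$ and $Z'$ of sizes $n\times n$ and $n\times k$ such that $(Z,Z'Z'^T,\bA_n)$ converges strongly.

The matrix
\[
O'=\exp\Big(i\pi\,(2\Fsc-1)\big(i(Z-Z^T)/\sqrt2\big)\Big)
\]
belongs to $SO(n)$, because $2\Fsc-1$ is odd. It satisfies the hypotheses of Lemma \ref{lem:angles}(a). The projection $\Pi$ onto the range of $Z'$ is, with probability tending to one, a fixed continuous function of $Z'Z'^T$, since the nonzero eigenvalues stay away from zero. Thus $O'$ and $O'(1-2\Pi)$ approximate in $d$ the Haar laws on the two components of $O(n)$. Each converges strongly jointly with $\bA_n$. The limiting traces are those of $(u,\mathbf a)$, and they determine the limiting norms by faithfulness.

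For the second assertion, take $\bA_n=\diag(k/n)$ and use $\|W-U\Gamma U^T\|=o_P(1)$.
\end{proof}

\subsection{Gaussian approximation of the eigenvectors}
Theorem \ref{thm:gauss} needs two more ingredients. The first is an operator norm counterpart, for $o(n)$ random starting vectors, of the limit theorem for powers of $W_n$ in \cite{Ban}. It rests on the following estimate.

\begin{lemma}\label{lem:schur}
Let $h,A,A'$ be deterministic $n\times n$ matrices with $\|A\|,\|A'\|\le1$. Let $Z,Z'$ be independent Gaussian $n\times k$ matrices with $k\le n$. For $1/n\le\epsilon\le1/2$,
\[
\E\big\|h\circ(AZ'Z^TA')\big\|^2\le C\,\frac{\|h\|^2}n\cdot\frac{k+\log n}{\epsilon n}+C\epsilon\log(1/\epsilon)\max_{i,j}h_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal B(u,v)$ be the bilinear form of this matrix, for $|u|,|v|\le1$. Given $Z$, it is a centered Gaussian variable with variance at most
\begin{equation}\label{eq:var}
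n^{-1}\big\|\diag(u)\,h\,\diag(v)\,A'^TZ\big\|_{\HS}^2 .
\end{equation}
Call a vector of norm at most one \emph{flat} if its coordinates are at most $(\epsilon n)^{-1/2}$ in absolute value, and \emph{sparse} if it has at most $\epsilon n$ nonzero coordinates. Every unit vector is the sum of a flat and a sparse vector.

If $u$ is flat, \eqref{eq:var} is at most $\|h\|^2r^2/(\epsilon n^2)$. Here $r$ is the largest norm of a row of $A'^TZ$, and $\E r^2\le C(k+\log n)/n$. The flat vectors and the unit ball are symmetric convex bodies, so each has a $1/4$-net of size at most $9^n$ in its own norm. The supremum of $|\mathcal B|$ is at most twice its maximum over the two nets. The Gaussian maximal inequality now gives the first term. Flat $v$ is treated in the same way, conditioning on $Z'$.

If $u$ and $v$ are both sparse, we bound \eqref{eq:var} by $n^{-1}\|Z\|^2\max h_{ij}^2$. Nets of size $\exp(Cn\epsilon\log(1/\epsilon))$ suffice, and this gives the second term.
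\end{proof}

Call a Wigner matrix \emph{regular} if its diagonal is zero and $x_{12}$ has a density supported on a compact interval, on which it is bounded above and away from zero.

\begin{lemma}\label{lem:krylov}
Let $W$ be regular, and let $G^0$ be a GOE matrix with its diagonal removed. Let $Z$ be an independent Gaussian $n\times k$ matrix with $k=o(n)$. For fixed $l$ put $Y(M)=(Z,MZ,\dots,M^lZ)$. Then $d(Y(W),Y(G^0))\to0$.
\end{lemma}

\begin{proof}
Define $h$ on the support of $x_{12}$ by $1+h(x)=\rho(x)^{-1}\int_x^\infty y\rho(y)\,dy$. It is bounded, and
\[
\E\,x_{12}f(x_{12})=\E\,(1+h(x_{12}))f'(x_{12})
\]
for smooth $f$. In particular $\E h(x_{12})=0$. We also write $h$ for the matrix $(h(x_{ij}))$ with zero diagonal. Take $W$ and $G^0$ independent and put $M=\sqrt t\,W+\sqrt{1-t}\,G^0$. All moments of $\|M\|$, $\|Z\|$ and $\|h\|/\sqrt n$ are bounded uniformly in $n$ and $t$.

Let $\Phi$ be $1$-Lipschitz. For $\delta>0$ put $\Phi_\delta(Y)=\E\Phi(Y+\delta Z')$, where $Z'=(Z'_0,\dots,Z'_l)$ consists of independent copies of $Z$. Then $|\Phi-\Phi_\delta|\le C\delta$. Let $\partial_{ij}$ be the derivative in the direction $E_{ij}=e_ie_j^T+e_je_i^T$. Integration by parts gives
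\[
\frac d{dt}\E\,\Phi_\delta(Y(M))=\frac1{2n}\sum_{i<j}\E\,h_{ij}\,\partial_{ij}^2\big[\Phi_\delta(Y(M))\big].
\]
The differentials satisfy $|\Phi'[Y_1]|\le\|Y_1\|$ almost everywhere, and
\[
\Phi_\delta''(Y)[Y_1,Y_2]=\frac n\delta\,\E\big[\Phi'(Y+\delta Z')[Y_1]\,\Tr(Y_2^TZ')\big].
\]
We sum over $i,j$ before taking norms. The derivative in $t$ is then at most
\begin{equation}\label{eq:two}
\E\Big\|\frac1n\sum_{i<j}h_{ij}\,\partial_{ij}^2Y\Big\|
+\frac1\delta\,\E\Big\|\sum_{i<j}h_{ij}\Tr\big((\partial_{ij}Y)^TZ'\big)\,\partial_{ij}Y\Big\|
\end{equation}
in absolute value.

Each block of the first matrix in \eqref{eq:two} is a sum of boundedly many terms $M^aN_bM^cZ$, where
\[
N_b=\frac1n\sum_{i<j}h_{ij}E_{ij}M^bE_{ij}=\diag\Big(\frac1n\sum_jh_{ij}(M^b)_{jj}\Big)_{i\le n}+\frac1n\,h\circ M^b .
\]
Therefore
\[
\|N_b\|\le\beta_b\max_i\Big|\frac1n\sum_jh_{ij}\Big|+\frac Cn\sum_j\big|(M^b)_{jj}-\beta_b\big|+\frac Cn\|M^b\|_{\HS}.
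\]
This tends to zero in $L^2$ by Hoeffding's inequality and \eqref{eq:diag}.

The second matrix in \eqref{eq:two} is the derivative of $Y$ at $M$ in the direction
\[
h\circ(N+N^T),\qquad N=\sum_{a+b<l}M^aZ'_{a+b+1}Z^TM^b .
\]
By Lemma \ref{lem:schur}, applied conditionally on $(W,G^0)$, the norm of this direction tends to zero in $L^2$.

So \eqref{eq:two} tends to zero for fixed $\delta$, uniformly in $t$, and it does not depend on $\Phi$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

The second ingredient bounds the mutual information between eigenvalues and eigenvectors.

\begin{lemma}\label{lem:info}
For a smooth Wigner matrix, $I(\Lambda;U)\le Cn$.
\end{lemma}

\begin{proof}
Let $N=(\lfloor n\lambda_k\rfloor)_{k\le n}$. It is determined by its first term and its nonnegative increments, whose absolute values have total mean $O(n)$. A nonnegative integer variable of mean $a$ has entropy at most $1+a$. Hence the entropy of $N$ is $O(n)$.

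Each value of $N$ confines $(\lambda_k)$ to a convex cell of diameter at most $n^{-1/2}$ in the ordered chamber. Let $\pi_N$ be the probability measure on this cell with density proportional to $\prod_{k<l}(\lambda_l-\lambda_k)$. It is log-concave. By \eqref{eq:weyl}, the conditional law $\nu$ of $\Lambda$ given $(N,U)$ has density proportional to $p(U\Lambda U^T)$ with respect to $\pi_N$. Since $\sqrt p\in W^{1,2}$, the square root of this density is locally in $W^{1,2}$ for almost every $U$. Its logarithmic derivative in $\lambda_k$ is $-\frac n2u_k^TSu_k$.

We use the HWI inequality for log-concave reference measures \cite{OV}; see \cite[Sections 9.4 and 10.4]{AGS} for convex domains. It bounds the relative entropy by the quadratic transport distance times the square root of the relative Fisher information. Thus
\[
I(\Lambda;U\mid N)\le\E\,D(\nu\,\|\,\pi_N)\le n^{-1/2}\cdot\frac n2\big(\E\|S\|_{\HS}^2\big)^{1/2}\le Cn .
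\]
Adding the entropy of $N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Write $K=K_n$ and $k=|K|$, and fix $\varepsilon>0$.

\smallskip\noindent\textbf{Reduction to functions of $W$.}
By Proposition \ref{prop:window}, choose a partition with $\limsup_nd_\Lambda(U,UO)\le\varepsilon$. Let $Z$ be a Gaussian $n\times k$ matrix independent of everything else. Index its columns by $K$, and let $Z_b$ consist of those in $K\cap I_b$.

Given $(W,U)$, the columns of $UO$ indexed by $K\cap I_b$ form a uniform orthonormal frame in the range of $P_b$, independently over $b$. We may realize this frame as the polar factor of $P_bZ_b$. It is then within $o(1)$ of $\sqrt{n/m_b}\,P_bZ_b$ in expected norm.

Choose bounded Lipschitz functions $f_b$ that agree with polynomials on $[-3,3]$ and approximate in $L^2(\musc)$ the normalized indicators of $[\gamma(t_{b-1}),\gamma(t_b)]$. Take the errors to have sum at most $\varepsilon$, and put
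\[
\mathcal Y(M)=\big(f_b(M)Z_b\big)_b .
\]
By \eqref{eq:rigid} and \eqref{eq:chevet},
\begin{equation}\label{eq:red}
\limsup_nd_\Lambda\big((UO)_K,\mathcal Y(W)\big)\le\varepsilon .
\end{equation}

From now on constants may depend on the $f_b$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant for $\|\cdot\|_{\HS}$. Using first \eqref{eq:chevet} and then $\|\cdot\|\le\|\cdot\|_{\HS}$, we get the two bounds
\begin{align}
\E_Z\|\mathcal Y(M)-\mathcal Y(M')\|&\le Cn^{-1/2}\|M-M'\|_{\HS}+C\sqrt{k/n},\label{eq:lip1}\\
\E_Z\|\mathcal Y(M)-\mathcal Y(M')\|&\le C\sqrt{k/n}\,\|M-M'\|_{\HS}.\label{eq:lip2}
\end{align}

\smallskip\noindent\textbf{Decoupling from the spectrum.}
Let $\tilde\Lambda$ be a conditionally independent copy of $\Lambda$ given $U$, and let $\tilde W=U\tilde\Lambda U^T$. Then $\tilde W$ has the law of $W$, and $\E\|\tilde W-W\|\to0$ by \eqref{eq:rigid}.

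The entry laws of regular Wigner matrices are dense for $\mathsf W_2$ among centered laws of variance one. Apply a suitable monotone function to the off-diagonal entries of $\sqrt n\,\tilde W$ and delete the diagonal. By \eqref{eq:lip1}, this produces a regular Wigner matrix $W'$ with
\[
\limsup_n\E\|\mathcal Y(W)-\mathcal Y(W')\|\le\varepsilon .
\]
The data processing inequality and Lemma \ref{lem:info} give $I(\Lambda;W')\le Cn$.

Take $\Phi$ as in \eqref{eq:dual} and put $\Psi(\lambda,M)=\E_Z\Phi(\lambda,\mathcal Y(M))$. The entries of $\sqrt n\,W'$ have the law of a fixed Lipschitz function of independent standard Gaussians. By \eqref{eq:lip2} and Gaussian concentration, $\Psi(\lambda,W')$ is sub-Gaussian about its mean with variance parameter $Ck/n^2$, for each fixed $\lambda$.

Let $W''$ be a copy of $W'$ independent of $(\Lambda,Z)$. The Donsker--Varadhan inequality, used as in \cite{RZ}, gives
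\[
\big|\E\Psi(\Lambda,W')-\E\Psi(\Lambda,W'')\big|\le\Big(\frac{Ck}{n^2}\,I(\Lambda;W')\Big)^{1/2}\le C\sqrt{k/n}.
\]
Thus $d_\Lambda(\mathcal Y(W'),\mathcal Y(W''))\to0$.

\smallskip\noindent\textbf{Comparison with the GOE.}
All remaining matrices are independent of $\Lambda$, so it suffices to compare them in $d$. On the event $\|M\|\le3$, the matrix $\mathcal Y(M)$ is a linear image of $Y(M)$ from Lemma \ref{lem:krylov}, under a map whose norm is bounded in $n$. That lemma and \eqref{eq:lip1} give $d(\mathcal Y(W''),\mathcal Y(G))\to0$.

By \eqref{eq:red} for the GOE, $\mathcal Y(G)$ is within $\varepsilon+o(1)$ of a uniform orthonormal $k$-frame. That frame is within $o(1)$ of a Gaussian $n\times k$ matrix. Adding the errors gives $\limsup_nd_\Lambda(U_K,Z)\le4\varepsilon$.
\end{proof}

\subsection{Superpositions and optimality}
\begin{proof}[Proof of Theorem \ref{thm:super}]
The function $\psi(v)=\mathsf W_2(n^{-1}\sum_i\delta_{\sqrt nv_i},N(0,1))$ is $1$-Lipschitz on $\mathbb R^n$. Hence $U\mapsto\sup_{a\in\mathcal S_k}\psi(Ua)$ is bounded and $1$-Lipschitz on $O(n)$. By Proposition \ref{prop:window}, it is enough to prove the claim for $UO$, with an arbitrary fixed partition.

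In the norm $n^{-1/2}\|\cdot\|_{\HS}$, each $P_b$ can be approximated in probability by a polynomial of a Wigner matrix with truncated entries. So \eqref{eq:diag} gives
\[
\Delta:=\max_b\frac1n\sum_i\Big|\frac n{m_b}(P_b)_{ii}-1\Big|=o_P(1).
\]

Condition on $(W,U)$ and fix a unit vector $a$, with restrictions $a_b$ to the windows. If $g\sim N(0,I/n)$, then $UOa$ has the law of $\sum_b|a_b|P_bg/|P_bg|$. Outside an event of probability $Ce^{-cn}$, this vector is within $\varepsilon$ of
\[
y=\sum_b|a_b|\sqrt{n/m_b}\,P_bg .
\]
The covariance $\Sigma$ of $\sqrt n\,y$ satisfies $\|\Sigma\|\le C$ and $n^{-1}\sum_i|\Sigma_{ii}-1|\le\Delta$.

Let $f$ be a bounded Lipschitz function or $f(x)=x^2$. By the Gaussian Poincar\'e inequality, $n^{-1}\sum_if(\sqrt ny_i)$ has variance $O(1/n)$. Its mean is within $C\Delta$ of the standard Gaussian integral of $f$. Hence $\E\psi(y)\to0$ as $n\to\infty$ and $\Delta\to0$, uniformly in $a$.

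Gaussian concentration now gives $\mathbb P(\psi(UOa)>3\varepsilon\mid W,U)\le Ce^{-cn}$ when $\Delta$ is small, with constants independent of $a$. The set $\mathcal S_k$ has an $\varepsilon$-net of size at most $\binom nk(3/\varepsilon)^k=e^{o(n)}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We may shrink $(a,b)$ so that $\gamma$ does not vanish on it. Then $\gamma(t)$ and $\gamma(a+b-t)$ are linearly independent there. Choose $\psi\in C_c^\infty(a,b)$ such that, with $\tilde\psi(t)=\psi(a+b-t)$,
\[
\int\gamma\psi=0,\qquad\alpha:=\int\gamma\tilde\psi\ne0 .
\]
Put $\phi=\psi\circ\Fsc$ and $\tilde\phi=\tilde\psi\circ\Fsc$, where $\circ$ now denotes composition. Let $T_n$ reverse the order of $K$.

Suppose $d(U_KT_n,U_K)\to0$ along a subsequence. By \eqref{eq:rigid}, $d(\phi(W),\tilde\phi(W))\to0$ along it. Both matrices are bounded, so in suitable couplings their difference tends to zero in mean square for the norm $n^{-1/2}\|\cdot\|_{\HS}$. Choosing an off-diagonal position uniformly at random shows that the laws of $\sqrt n\,\phi(W)_{12}$ and $\sqrt n\,\tilde\phi(W)_{12}$ are at vanishing $\mathsf W_2$ distance.

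By \cite{PRS}, for smooth compactly supported $f$, the centered variable $\sqrt n\,f(W)_{12}$ converges in law to $x_{12}\int xf(x)\,d\musc$ plus an independent Gaussian. For $f=\phi$ this limit is Gaussian. Hence $\alpha x_{12}$ plus an independent Gaussian is Gaussian. Dividing characteristic functions shows that $x_{12}$ is Gaussian, a contradiction. The last assertion follows because the law of a uniform frame is invariant under $T_n$.
\end{proof}

\end{document}
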